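\documentclass[final,5p,times,twocolumn]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\smat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{Inter-event times of nonlinear systems under small disturbances:\\ spectral limits and a data-based design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen, De Persis, Bisoffi and Tesi \cite{chen} design event-triggered controllers for nonlinear systems from data and guarantee a positive minimum inter-event time. We ask how long the inter-event times can be. A zero-order-hold controller must keep state and input within $\gamma\delta$ of an unstable equilibrium for all disturbances bounded by $\delta$, where $\gamma$ is large and $\gamma^2\delta$ is small. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the real parts of the unstable eigenvalues of the linearization. For one input, we construct a policy whose inter-event times are eventually at least $\log\gamma/(\lambda_1+\lambda_3+\lambda_5+\cdots)-O(\log\log\gamma)$. It needs no model, only bounds on the plant and the disturbance and a stabilizing feedback with a local quadratic certificate. If the unstable eigenvalues are all real, all non-real, or at most four, no causal policy improves the leading term, even on average and with the exact model. Time-triggered policies are limited by the full sum $\lambda_1+\lambda_2+\lambda_3+\cdots$. For the other single-input plants, and for multi-input plants in general position, the leading term is optimal within factors $3/2$ and $2$, respectively.
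\end{abstract}

\end{frontmatter}

\section{Introduction}

The purpose of event-triggered control is to stabilize a plant with few transmissions \cite{tabuada,heemels}. Its usual guarantee is a positive lower bound on the inter-event times of a particular rule. Such a bound does not tell how many transmissions the plant needs, how many are saved with respect to a clock, or how many are added when the model is unknown.

These questions are pressing in data-driven control. Event-triggered controllers are obtained from data in \cite{deposte} for linear systems and in \cite{chen} for nonlinear systems spanned by a known library of functions. The latter work leaves open the case of disturbances in closed loop, and calls for methods that learn both control and communication. Other designs use noisy data \cite{yang}, online learning \cite{baumann,dai} or funnel control \cite{schaa}. To our knowledge, none is accompanied by a converse that holds for all policies.

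Converse results are available when the resource is bits. The data-rate theorem charges the sum of the unstable exponents \cite{tatikonda,nair}, and this sum also governs multirate sampling \cite{chenqiu}. It is known that event times carry information, which a decoder at the actuator can use \cite{kofman,khojasteh}. A zero-order hold, however, decodes nothing. Exact comparisons between events and clocks depend on the criterion: events reduce the variance of a scalar diffusion \cite{astrom}, but under mild assumptions they do not improve the optimal $\ell_2$ gain at a smaller transmission rate \cite{antunes}.

\textbf{Considered framework.}
We keep the input-affine plants and the zero-order hold of \cite{chen}, and add a disturbance with known bound $\delta$. State and input must remain in a ball of radius $\gamma\delta$. We study large $\gamma$ with $\gamma^2\delta$ small. The offline data enter only through a stabilizing feedback, its quadratic certificate and coarse bounds on the plant. In particular, the library need not contain the true nonlinearity.

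\textbf{Contribution.}
Let $\lambda_1\ge\dots\ge\lambda_p>0$ be the real parts of the unstable eigenvalues of the linearization. Suppose there is one input and these eigenvalues are all real, all non-real, or at most four. We prove that the longest average inter-event time is
\begin{equation}\label{eq:law}
\frac{\log\gamma}{\lambda_1+\lambda_3+\lambda_5+\cdots}+O(\log\log\gamma).
\end{equation}
For time-triggered policies the denominator is $\lambda_1+\dots+\lambda_p$. Thus every second unstable mode is free under event triggering. The value \eqref{eq:law} is attained without a model, and by every inter-event interval after a finite transient. With $m$ inputs in general position we attain the denominator $\lambda_1+\lambda_{m+2}+\lambda_{2m+3}+\cdots$, which is optimal within a factor smaller than two.

The design sustains a small square wave, so that the instant of each switch acts as an additional input. Correcting a periodic orbit once per cycle is an established idea \cite{ogy}; here the cycle is long and the precise exponential cost matters. The volume argument behind the data-rate theorem gives a first converse, which in general falls short of \eqref{eq:law}. The sharp converse combines Rolle's theorem with a quantitative Sard estimate in the spirit of Yomdin \cite{yomdin}.

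\textbf{Structure.}
Section~\ref{sec:problem} states the problem. Section~\ref{sec:limits} proves the limits, and Section~\ref{sec:design} gives the design. Examples are in Section~\ref{sec:examples}.

\textbf{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for induced norms and $Dg$ for the Jacobian of $g$. Logarithms are natural, and $L:=\log\gamma$. Positive constants $c,C$ may change from line to line. Like the constants in $O(\cdot)$, they may depend on the plant and on the quantities in the assumptions, but not on $\gamma$, $\delta$, the period $\tau$ or the policy.

\section{Problem formulation}\label{sec:problem}

\subsection{System and control objective}

The plant is
\begin{equation}\label{eq:plant}
\dot x=f(x)+Bu+d,\qquad u(t)=u_k\ \text{ on }[t_k,t_{k+1}),
\end{equation}
with $x\in\R^n$, $u\in\R^m$, $f$ of class $C^2$ and $f(0)=0$. The disturbance is measurable and $|d(t)|\le\delta$. Each update time $0=t_0<t_1<\cdots$ costs one transmission to the actuator, and $N(T)$ counts the updates in $[0,T]$.

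A \emph{policy} is any deterministic causal rule: $u_k$ depends on $x|_{[0,t_k]}$, and whether $t_{k+1}\le t$ depends on $x|_{[0,t]}$. Memory and computation are unrestricted. A policy is \emph{time-triggered} if the $t_k$ are fixed in advance.

\begin{definition}
A policy is \emph{$\gamma$-admissible} at level $\delta$ if, for $x(0)=0$ and every disturbance, the solution exists for all times, the updates do not accumulate, and $|(x(t),u(t))|\le\gamma\delta$ for all $t\ge0$. Its \emph{average inter-event time} is
\[
\bar\tau:=\inf_d\ \liminf_{T\to\infty}\ T/N(T).
\]
\end{definition}

We want to make $\bar\tau$ as large as possible.

\subsection{Scenario of interest}

Both $f$ and $B$ are unknown. We know $\delta$ and the outcome of a first design step.

\begin{assumption}\label{ass:cert}
We know a $C^1$ feedback $\kappa$ with $\kappa(0)=0$, a matrix $S\succ0$, an ellipsoid $\cR=\{x\colon x^\top Sx\le\varrho\}$ with $\varrho>0$, and numbers $\beta,M>0$ such that, on $\cR$,
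\begin{equation}\label{eq:cert}
x^\top S\big(f(x)+B\kappa(x)\big)\le-\beta\,x^\top Sx
\end{equation}
and $\|B\|,\|Df(x)\|,\|D^2f(x)\|\le M$.
\end{assumption}

The two semidefinite programs of \cite{chen}, when feasible, return such a feedback and certificate. Versions for noisy data and neglected nonlinearities are studied in \cite{derotte,hu}. How the certificate was found plays no role below.

Let $F:=Df(0)$. Linearizing \eqref{eq:cert} shows that $(F,B)$ is stabilizable. We suppose that $F$ has $p\ge1$ eigenvalues with positive real part. List them with multiplicity as $z_1,\dots,z_p$, in decreasing lexicographic order of real and imaginary part. Put $\lambda_i:=\operatorname{Re}z_i$, $q:=m+1$, $r:=\lceil p/q\rceil$ and
\begin{equation}\label{eq:Lambda}
H:=\sum_{i=1}^p\lambda_i,\qquad \Lambda:=\sum_{j=0}^{r-1}\lambda_{1+jq}.
\end{equation}
The next condition is used only to estimate the inter-event times of our design.

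\begin{assumption}[General position]\label{ass:gp}
Either $m=1$, and we set $w:=1$, or the following holds. The $z_i$ are distinct, with left eigenvectors $\eta_i$, and there is $w\in\R^m$ such that, for each $j\le r$, the rows $(\eta_iB,\ z_i\eta_iBw)$ with $\lceil i/q\rceil=j$ are linearly independent.
\end{assumption}

For a given $F$ with distinct $z_i$, this holds for almost every $B$. Indeed, take for $w$ the last unit vector. The relevant minors are polynomials in $B$, and they are nonzero because a complex $B$ with $\eta_iB=(1,z_i,\dots,z_i^{m-1})$ makes them Vandermonde determinants.

Throughout, we work in the regime
\begin{equation}\label{eq:regime}
\gamma\ge\gamma_0,\qquad 0<\gamma^2\delta\le c_0,
\end{equation}
where $\gamma_0>e^e$ is large and $c_0$ is small, both depending only on the known quantities in Assumption~\ref{ass:cert}. In particular,
\begin{equation}\label{eq:small}
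|x|\le2\gamma\delta\ \Longrightarrow\ x\in\cR\ \text{ and }\ |f(x)-Fx|\le\delta/2 .
\end{equation}

\section{Limits on the inter-event times}\label{sec:limits}

In this section the policy may depend on $f$ and $B$. Admissibility is preserved when $\gamma$ increases, so it suffices to consider large $\gamma$.

\subsection{An impulsive representation}\label{sec:rep}

Apply a $\gamma$-admissible policy to the linear plant
\begin{equation}\label{eq:lin}
\dot x=Fx+Bu+d
\end{equation}
with $|d|\le\delta/2$. Until $|x|$ reaches $2\gamma\delta$ or the updates accumulate, the solution also solves \eqref{eq:plant} with disturbance $d-f(x)+Fx$. By \eqref{eq:small} this disturbance is bounded by $\delta$, so neither event occurs. After rescaling, we may therefore prove the limits for \eqref{eq:lin} with $|d|\le1$ and $|(x,u)|\le2\gamma$.

The pair $(x,u)$ flows with matrix $\cA_0:=\smat{F&B\\0&0}$ and jumps by $\cB_0a_k$, where $\cB_0:=\smat{0\\I}$ and $a_k$ is the increment of the input at $t_k$. By the Hautus test, $(\cA_0,\cB_0)$ is stabilizable. Split $(x,u)$ into coordinates $\xi_u,\xi_c,\xi_s$ for the eigenvalues with positive, zero and negative real part. Let $\Pi\in\R^{p\times n}$ have full row rank, with $\Pi F=F_u\Pi$ and $F_u$ having eigenvalues $z_1,\dots,z_p$. We can take $\xi_u=\Pi(Fx+Bu)$. With $B_u:=\Pi B$,
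\begin{equation}\label{eq:imp}
\dot\xi_u=F_u\xi_u+F_u\Pi d,\qquad \xi_u(t_k)=\xi_u(t_k^-)+B_ua_k .
\end{equation}
The pair $(F_u,B_u)$ is controllable, and $|\xi_u|,|a_k|\le C\gamma$.

We use disturbances that are constant on each interval $[i,i+1)$ with $i$ an integer. Their effect, referred to time $i$, is $\omega_i:=(I-e^{-F_u})\Pi d(i)$:
\begin{equation}\label{eq:rec}
\xi_u(i+1)=e^{F_u}\big(\xi_u(i)+\omega_i\big)+\!\!\sum_{t_k\in(i,i+1]}\!\!e^{F_u(i+1-t_k)}B_ua_k .
\end{equation}
Since $(I-e^{-F_u})\Pi$ is onto, the $\omega_i$ can be chosen freely in a fixed cube $\Omega\subset\R^p$, centered at $0$ and of side at most one.

\subsection{A counting bound}

An update consists of $m$ amplitudes and one instant. The disturbance can round each of them to one of roughly $\gamma$ values, after which the volume argument of \cite{tatikonda,nair} applies.

\begin{theorem}\label{thm:count}
Under Assumption~\ref{ass:cert} and \eqref{eq:regime}, every $\gamma$-admissible policy satisfies
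\[
\bar\tau\le\frac{\log\gamma}{\max\{\lambda_1,\,H/(m+1)\}}+O(\log\log\gamma).
\]
For time-triggered policies, $m+1$ can be replaced by $m$.
\end{theorem}

\begin{proof}
Fix any past ending at an integer time, which we relabel $0$. We force updates in a window $(0,T]$. Concatenating windows then bounds $\bar\tau$.

Choose $\omega\in\Omega$ with $|e^{F_ut}\omega|\ge ce^{\lambda_1t}$ for $t\ge0$. Compare the two runs with $\omega_0=\pm\omega$ and $\omega_i=0$ for $i\ge1$. If neither has an update in $(0,T]$, their values of $\xi_u(T)$ differ by $2e^{F_uT}\omega$. This is impossible for $T=\lceil L/\lambda_1+C\rceil$, which gives the bound with $\lambda_1$.

Now let $T=\lceil L^2\rceil$. Round each $t_k\in(0,T]$ to a point $\hat t_k$ of a grid of mesh $c/(\gamma T)$, and $a_k$ to a point $\hat a_k$ of a grid of mesh $c/T$. Put
\[
e_i:=\sum_{t_k\in(i-1,i]}\big(e^{F_u(i-\hat t_k)}B_u\hat a_k-e^{F_u(i-t_k)}B_ua_k\big).
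\]
For $c$ small, $e_i\in\Omega$ as long as there have been at most $T$ updates. Take any $\omega_0\in\Omega$. For $1\le i<T$, take $\omega_i=e_i$ if $e_i\in\Omega$, and $\omega_i=0$ otherwise. This choice is causal.

If some $\omega_0$ yields more than $T$ updates, we are done. Otherwise let $N\le T$ be the largest number of updates that occurs. By \eqref{eq:rec},
\[
\xi_u(T)+e_T=e^{F_uT}\big(\xi_u(0)+\omega_0\big)+\sum_ke^{F_u(T-\hat t_k)}B_u\hat a_k .
\]
Hence the $\omega_0$ that produce a given list $(\hat t_k,\hat a_k)_k$ lie in an ellipsoid of volume at most $C\gamma^pe^{-HT}$. There are at most $(C\gamma^{m+1}T^{m+2})^N$ lists, and their ellipsoids cover $\Omega$. Thus
\[
HT\le N\big((m+1)L+O(\log L)\big)+O(L),
\]
that is, $T/N\le(m+1)L/H+O(\log L)$. If the times are fixed in advance, there are at most $(C\gamma T)^{mN}$ lists.
\end{proof}

\subsection{The sharp bound for one input}

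Let $m=1$, so that $\Lambda=\lambda_1+\lambda_3+\dots+\lambda_{2r-1}$. For $0=s_0<s_1<\dots<s_r$, define
\begin{equation}\label{eq:X}
X(s):=\sum_{j=1}^r\lambda_{2j-1}(s_j-s_{j-1}).
\end{equation}
We will show that a typical disturbance cannot be compensated by updates with delays $s_1,\dots,s_r$ if $X(s)$ is appreciably larger than $L$. The first step is to find a direction in which these updates have little effect.

\begin{lem}\label{lem:rolle}
Let $m=1$, and let all $z_i$ be real or $p\le4$. For all $0<s_1<\dots<s_r$ there is a complex unit row vector $\eta$ such that $\eta e^{-F_us_j}[B_u\ \ F_uB_u]=0$ for $1\le j<r$ and
\[
|\eta e^{-F_us_r}|\le C(1+s_r)^pe^{-X(s)} .
\]
\end{lem}

\begin{proof}
Write $\partial=d/dt$ and $J:=2r-1\le p$. By controllability, $\eta\mapsto y(t):=\eta e^{-F_ut}B_u$ is an isomorphism onto the solutions of $\prod_{i\le p}(\partial+z_i)y=0$. The solutions of $\prod_{i\le J}(\partial+z_i)y=0$ form a shift-invariant subspace of dimension $J$. It contains some $y\ne0$ with double zeros at $s_1,\dots,s_{r-1}$. Normalize $|\eta|=1$, and take $y$ real if the $z_i$ are real.

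Let $Y_i:=\prod_{i<l\le J}(\partial+z_l)y$ for $1\le i\le J$. The values $Y_i(0)$ are linear coordinates on this subspace. Therefore $|Y_1(0)|\le C$ and, by shift invariance, $|\eta e^{-F_ut}|\le C\max_i|Y_i(t)|$.

Let $(\sigma_0,\dots,\sigma_J):=(0,s_1,s_1,\dots,s_{r-1},s_{r-1},s_r)$. For $i\ge2$, the function $Y_i$ has a zero $t^*_i\in[\sigma_{i-1},s_r]$. In the real case, $y$ has at least $J-i+1$ zeros there, counted with multiplicity, and by Rolle's theorem each of the $J-i$ factors removes at most one. If $p\le4$, then either $J=1$, or $J=3$ and both $Y_2$ and $Y_3$ vanish at $s_1$.

Define
\[
b_i(t):=\exp\Big(-\sum_{1\le l<i}\lambda_l(\sigma_l-\sigma_{l-1})-\lambda_i(t-\sigma_{i-1})\Big).
\]
Then $b_{i-1}\le b_i$ on $[\sigma_{i-1},\infty)$ and $b_J(s_r)=e^{-X(s)}$. We have $|Y_1|\le Cb_1$ and
\[
Y_i(t)=\int_{t_i^*}^te^{-z_i(t-t')}Y_{i-1}(t')\,dt' .
\]
By induction, $|Y_i|\le Cs_r^{i-1}b_i$ on $[\sigma_{i-1},s_r]$. Evaluating at $s_r$ proves the claim.
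\end{proof}

The policy may move the updates by large amounts, so a bound on derivatives must be turned into a bound on volume. Call a set or map \emph{definable} if it is given by a first-order formula in polynomials and analytic functions restricted to compact cubes. These sets form an o-minimal structure, which has the following properties \cite{dries,driesmiller}:
\begin{enumerate}
\item[(i)] A definable family of surjections has a definable family of right inverses.
\item[(ii)] A definable map with domain in $\R^p$ is $C^1$ on an open set that fills the domain up to a null set.
\item[(iii)] In a definable family of functions of one variable, each domain splits into a uniformly bounded number of points and intervals of monotonicity.
\end{enumerate}
The next lemma is a simple form of the quantitative Sard theorem \cite{yomdin}.

\begin{lem}\label{lem:sard}
Consider a definable family of maps $G\colon U\to\R^p$, where $U\subseteq[-1,1]^k$ and each $G$ extends to a $C^1$ map on $\R^k$. There is a constant $C$, depending only on the family, with the following property. If at each point of $U$ some complex unit row vector $\eta$ satisfies $|\eta DG|\le\epsilon$, then $\operatorname{vol}(G(U)\cap Q)\le C\epsilon$ for every translate $Q$ of $\Omega$.
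\end{lem}

\begin{proof}
Let $g\colon G(U)\to U$ be a right inverse as in (i). By (ii), $DG\,Dg=I$ almost everywhere, so $1=|\eta DG\,Dg|\le\epsilon\|Dg\|$. By (iii) and boundedness of $g$, the integral of $|\partial_ig_j|$ along any line in the $i$-th coordinate direction is at most $C$. Fubini's theorem gives $\int_{G(U)\cap Q}\|Dg\|\le C$, and the claim follows.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let Assumption~\ref{ass:cert} and \eqref{eq:regime} hold with $m=1$. Suppose that $z_1,\dots,z_p$ are all real, or all non-real, or that $p\le4$. Then every $\gamma$-admissible policy satisfies
\[
\bar\tau\le\frac{\log\gamma}{\lambda_1+\lambda_3+\lambda_5+\cdots}+O(\log\log\gamma).
\]
\end{theorem}

\begin{proof}
If all $z_i$ are non-real, then $\Lambda=H/2$ and Theorem~\ref{thm:count} applies. Consider the other two cases. Add fictitious updates with zero increment at the multiples of $L^2$. All gaps are then at most $L^2$, and the update rate grows by at most $L^{-2}$. For $t\ge0$, let $X_t$ be the value of \eqref{eq:X} at the delays from $t$ to the first $r$ updates strictly after $t$. Thus $X_t\le\Lambda L^2$.

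\emph{Step 1: a random disturbance.}
Let $\omega_i'$ be independent and uniform on $\Omega$. Let $\omega_i$ be the rounding of $\omega'_i$ to a finite grid in $\Omega$, so fine that $|e^{F_ut}(\omega_i'-\omega_i)|\le1$ for $0\le t\le rL^2$. On a bounded time interval there are finitely many possible runs, so no measurability of the policy is needed.

Fix an integer $i$, and let $s_j$ and $a_j$ be the delays and increments of the updates after $i$. Put $Z_i:=\xi_u(i)+\sum_{l\ge1}e^{-F_ul}\omega_{i+l}$. By causality, $Z_i$ is independent of $\omega'_i$. Integrating \eqref{eq:imp} gives
\begin{equation}\label{eq:identity}
\omega_i'+Z_i=-\sum_{j<r}e^{-F_us_j}B_ua_j+e^{-F_us_r}v,
\end{equation}
where
\begin{align*}
v={}&\xi_u\big((i+s_r)^-\big)+e^{F_us_r}(\omega_i'-\omega_i)\\
&+\int_0^\infty e^{-F_ut}F_u\Pi\, d(i+s_r+t)\,dt .
\end{align*}
In particular $|a_j|,|v|\le C\gamma$.

\emph{Step 2: large values of $X_i$ are unlikely.}
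Let $L'>L$. Let $\mathcal S$ be the set of values of the right side of \eqref{eq:identity} for $|a_j|,|v|\le C\gamma$, $0<s_1<\dots<s_r\le rL^2$ and $X(s)>L'$. This set is deterministic. Fix the integer parts $k_j$ of the $s_j$, for which there are at most $L^C$ choices. The right side becomes a map $G$ of the bounded variables $a_j/(C\gamma)$, $v/(C\gamma)$ and $s_j-k_j$. All these maps belong to one definable family, because $k_j$, $L'$ and the matrices $\gamma e^{-F_uk_j}$ can be treated as free parameters.

Each partial derivative of $G$ either lies in the range of $e^{-F_us_j}[B_u\ \ F_uB_u]$ for some $j<r$, or equals $e^{-F_us_r}$ times a vector of norm at most $C\gamma$. Lemma~\ref{lem:rolle} gives $|\eta DG|\le L^Ce^{L-L'}$. By Lemma~\ref{lem:sard} and independence,
\[
\Pr(X_i>L')\le\Pr(\omega_i'+Z_i\in\mathcal S)\le L^Ce^{L-L'} .
\]
Choose $L'=L+O(\log L)$ so that this is at most $L^{-3}$. Let $K(T)$ count the integers $i\in[0,T+1]$ with $X_i>L'$. By Fatou's lemma, some realization has $\liminf_TK(T)/T\le L^{-3}$. Fix it.

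\emph{Step 3: summation.}
By summation by parts, $X(s)$ is a combination of the $s_j$ with nonnegative weights of total $\lambda_1$. Hence $X_{t_k}\le X_{\lceil t_k\rceil}+\lambda_1$. Moreover, $X_{t_k}\le\lambda_1$ if $t_{k+r}\le\lceil t_k\rceil$, and for each value of $\lceil t_k\rceil$ at most $r$ indices $k$ violate this last condition. On the other hand, the sum of the $X_{t_k}$ telescopes. Counting the fictitious updates in $N(T)$, we obtain
\[
\Lambda(T-rL^2)\le\sum_{t_k\le T}X_{t_k}\le(L'+\lambda_1)N(T)+r\Lambda L^2K(T).
\]
So the upper limit of the true update rate is at least
\[
\frac{\Lambda(1-r/L)}{L'+\lambda_1}-\frac1{L^2}=\frac{\Lambda}{L+O(\log L)} .\qedhere
\]
\end{proof}

\section{Learning a triggering policy from data}\label{sec:design}

We first construct a policy for a known linear plant, and then remove the need for a model.

\subsection{The update instant as an input}\label{sec:clock}

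Consider \eqref{eq:lin} with $|d|\le\delta$. The coordinates $\xi:=(\xi_u,\xi_c)\in\R^\nu$ of Section~\ref{sec:rep} obey $\dot\xi=\cA\xi+\mathcal Dd$ and jump by $\cB a_k$. The pair $(\cA,\cB)$ is controllable, and $\|e^{-\cA t}\|\le C(1+t)^\nu$ for $t\ge0$.

We perturb a square wave whose increment at time $k\tau$ is $(-1)^k\rho w$. Given $v=(b,\theta)\in\R^m\times\R$, we apply instead the increment $(-1)^k\rho(w+b)$ at time $k\tau-\theta$. Referred to time $k\tau$, its effect is $(-1)^k\rho\,\phi(v)$, where
\[
\phi(v):=e^{\cA\theta}\cB(w+b),\qquad D\phi(0)=[\cB\ \ \cA\cB w].
\]
The last column is the input gained from the timing. Put $E:=e^{-\cA\tau}$ and $\ell:=r+\nu-p$. A \emph{plan} is a list $V=(v^1,\dots,v^\ell)$ of corrections for the next $\ell$ updates. Define
\begin{equation}\label{eq:Psi}
\Psi(V):=\sum_{j=1}^\ell(-E)^j\big(\phi(v^j)-\phi(0)\big).
\end{equation}

\begin{lem}\label{lem:inverse}
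Let $(F,B)$ be stabilizable and satisfy Assumption~\ref{ass:gp}. There is $C_1\ge2$ such that every interval $[t,t+1]$ with $t\ge C_1$ contains a period $\tau$ with the following properties: $\|(I+E)^{-1}\|\le\tau^{C_1}$, and $D\Psi(V)$ has a right inverse of norm at most $\tau^{C_1}e^{\Lambda\tau}$ whenever $\max_j|v^j|\le\tau^{-C_1}$.
\end{lem}

\begin{proof}
Use complex Jordan coordinates in which row $i\le p$ belongs to $z_i$, and set $\lambda_i:=0$ for $i>p$. The $j$-th block of columns of $D\Psi(V)$ is $\pm E^jD\phi(v^j)$. Its entries in row $i$ are bounded by $\tau^Ce^{-\lambda_ij\tau}$.

We select $\nu$ columns from blocks $j_1\le\dots\le j_\nu$, with $j_i=\lceil i/q\rceil$ for $i\le p$ and $j_i>r$ for $i>p$. At $V=0$, their determinant $\Delta(\tau)$ is a finite sum $\sum_\mu P_\mu(\tau)e^{\mu\tau}$ with polynomial coefficients. The \emph{order} of such a sum is the largest $\operatorname{Re}\mu$ with $P_\mu\ne0$. Orders add under multiplication, as the lexicographically largest exponents show. We first prove that, for a suitable selection, $\Delta$ has order $-\chi$, where $\chi:=\sum_i\lambda_ij_i$.

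\emph{Step 1: the unstable rows.}
Let $\Delta_u$ be the minor of the first $p$ rows and columns. A term in its expansion assigns each row $i$ to a block $\pi(i)$ and has exponent $-\sum_iz_i\pi(i)$. If $z_i$ is lexicographically larger than $z_{i'}$ and $\pi(i)>\pi(i')$, exchanging the two assignments strictly increases the exponent. The terms without such an inversion are exactly those that use only pairs of eigenvalue and block from the list $(z_i,j_i)_{i\le p}$. They all have exponent $-\sum_iz_ij_i$.

The coefficient of this exponential is therefore $\pm\det W(\tau)$. Here $W$ is obtained from the minor's matrix by dropping the factors $e^{-z_ij\tau}$ and setting to zero the entries whose pair is not in the list. If $m>1$, then $W$ is block diagonal. It is nonsingular by Assumption~\ref{ass:gp}, for a suitable choice of the columns in block $r$.

Let $m=1$. By controllability, we can choose the Jordan coordinates so that, for entire $g$, the vector $g(F_u)B_u$ lists the first Taylor coefficients of $g$ at each distinct eigenvalue, as many as its multiplicity. Block $j$ corresponds to $g(z)=P(z)e^{-j\tau z}$ with $\deg P\le1$, or with $P=1$ if only one column is selected. If a two-column block is paired with a single eigenvalue $z'$, use the basis $1,\tau(z-z')$ for $P$. If it is paired with two eigenvalues, use their Lagrange basis. Finally, rescale the rows of each eigenvalue $z'$ by expanding in $s=\tau(z-z')$.

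As $\tau\to\infty$, the transformed $W$ converges to a block diagonal matrix with one block for each distinct eigenvalue $z'$. Up to row factors, this block is the Wronskian matrix at $0$ of the functions $s^le^{-js}$, $0\le l<n_j$, where $n_j$ is the number of occurrences of $(z',j)$ in the list. These functions form a fundamental system of a linear differential equation, so the block is nonsingular. Hence $\det W\not\equiv0$. In both cases $\Delta_u$ has order $-\chi$.

\emph{Step 2: the remaining rows.}
The $\xi_c$-part of $(E,\cB)$ is controllable for small $\tau>0$. So we can select the last $\nu-p$ columns in blocks $r+1,\dots,\ell$ such that their minor $\Delta_c$ in the last $\nu-p$ rows is not identically zero. Its exponents are imaginary, so its order is $0$. Every term of $\Delta-\Delta_u\Delta_c$ assigns an unstable row to a block after $r$, and a row with $\lambda_i=0$ to an earlier block. The same exchange shows that it has order less than $-\chi$. Thus $\Delta$ has order $-\chi$.

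\emph{Step 3: the period.}
The function $\det(I+E)$ is a product of factors $1+e^{-z\tau}$ with $\operatorname{Re}z\ge0$. It is bounded and has order $0$. Hence $R:=\Delta\det(I+E)$ has a term $P_\mu(\tau)e^{\mu\tau}\neq0$ with $\operatorname{Re}\mu=-\chi$. Translation by $t$ multiplies the leading coefficient of $P_\mu$ by $e^{\mu t}$. The translates of $R$ span a finite-dimensional space on which the maximum over $[0,1]$ is a norm. Therefore each interval $[t,t+1]$ contains $\tau$ with $|R(\tau)|\ge ce^{-\chi\tau}$. Since $|\Delta(\tau)|\le\tau^Ce^{-\chi\tau}$, we get
\[
|\Delta(\tau)|\ge ce^{-\chi\tau},\qquad|\det(I+E)|\ge\tau^{-C}.
\]
Cramer's rule gives the bound on $(I+E)^{-1}$.

\emph{Step 4: the inverse.}
By the rearrangement inequality and multilinearity, passing from $0$ to $V$ changes the selected determinant by at most $\tau^Ce^{-\chi\tau}\max_j|v^j|$. For $C_1$ large, this is less than $|\Delta(\tau)|/2$. By the same inequality, each cofactor is at most $\tau^C\exp(-\tau\sum_{i\ge2}\lambda_ij_{i-1})$. With $j_0:=0$,
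\[
\chi-\sum_{i\ge2}\lambda_ij_{i-1}=\sum_{i\ge1}\lambda_i(j_i-j_{i-1})=\Lambda .
\]
Cramer's rule now bounds the inverse of the selected square matrix, and hence a right inverse of $D\Psi(V)$.
\end{proof}

Fix $h\in(0,1]$ with $h\|F\|\le1$, so that $(e^{\cA h},\cB)$ is controllable. Let $\bar y:=-(I+E)^{-1}\phi(0)$, and write $V^+:=(v^2,\dots,v^\ell,0)$ for the shifted plan. The policy starts from $(x,u)=0$. For convenience, we let its clock start at $-(\nu-1)h$.
\begin{enumerate}
\item[(P1)] At the times $-ih$, $0\le i<\nu$, apply the least-norm increments $a_{-i}$ with $\sum_ie^{\cA ih}\cB a_{-i}=\rho(\bar y+\phi(0))$. Set $V_0:=0$.
\item[(P2)] At time $k\tau-1$, for $k\ge1$, compute from the state
\[
y_k:=(-1)^k\rho^{-1}e^{\cA}\xi(k\tau-1)-\bar y .
\]
Let $V_k$ be a solution of $\Psi(V)=Ey_k$ closest to $V_{k-1}^+$.
\item[(P3)] With $(b,\theta):=v_k^1$, the first entry of $V_k$, add $(-1)^k\rho(w+b)$ to the input at time $k\tau-\theta$.
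\end{enumerate}

\begin{proposition}\label{prop:linear}
Let $(F,B)$ be stabilizable and satisfy Assumption~\ref{ass:gp}. For all large $\gamma$ and all $\delta>0$, there are $\rho>0$ and $\tau=\log\gamma/\Lambda-O(\log\log\gamma)$ such that (P1)--(P3) is well defined, always has $|\theta|\le1/2$, and is $\gamma$-admissible for \eqref{eq:lin} at level $\delta$. After (P1), all inter-event times are at least $\tau-1$.
\end{proposition}

\begin{proof}
Take $\tau$ from Lemma~\ref{lem:inverse}. Variation of constants and $(I+E)\bar y=-\phi(0)$ give $-Ey_1=e_0$ and, as long as the policy is defined,
\[
-Ey_{k+1}=y_k+\phi(v_k^1)-\phi(0)+e_k\qquad(k\ge1).
\]
Here $e_k$ is $(-1)^k\rho^{-1}$ times the integral of $e^{\cA(k\tau-t)}\mathcal Dd(t)$ over $[k\tau-1,(k+1)\tau-1]$; for $k=0$, the integral starts at the initial time. Thus $|e_k|\le\tau^{C_2}\delta/\rho$ for some constant $C_2$. By \eqref{eq:Psi}, the equation $\Psi(V_k)=Ey_k$ reads
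\begin{equation}\label{eq:yk}
y_k=-\big(\phi(v_k^1)-\phi(0)\big)-\Psi(V_k^+).
\end{equation}
So for every $k\ge0$ the next plan has to satisfy
\begin{equation}\label{eq:next}
\Psi(V_{k+1})=\Psi(V_k^+)-e_k .
\end{equation}

Let $\epsilon:=\tau^{-C_1}/(2\ell)$ and $\rho:=\tau^{C_1+C_2}e^{\Lambda\tau}\delta/\epsilon$. We claim that $|v_k^j|\le(\ell+1-j)\epsilon$ for all $j$ and $k$. This holds for $k=0$. If it holds for $k$, the $j$-th entry of $V_k^+$ has norm at most $(\ell-j)\epsilon$. Starting at $V_k^+$, integrate $dV/ds=-D\Psi(V)^\dagger e_k$ over $s\in[0,1]$, where $\dagger$ denotes the pseudoinverse. By Lemma~\ref{lem:inverse} the speed is at most $\epsilon$, so the path stays where the lemma applies. Its endpoint solves \eqref{eq:next}. Hence $|V_{k+1}-V_k^+|\le\epsilon$, which proves the claim. In particular $|\theta|\le1/2$.

By \eqref{eq:yk} and $|\bar y|\le\tau^C$, we have $|\xi(k\tau-1)|\le\tau^C\rho$. Integrating backward from these instants gives $|\xi(t)|\le\tau^C\rho$ at all times, because $e^{-\cA t}$ grows polynomially and all increments are at most $\tau^C\rho$. The stable coordinates $\xi_s$ obey the same bound, since the updates are at least $h$ apart. Thus $|(x,u)|\le\tau^Ce^{\Lambda\tau}\delta$. Suitable periods occur in every unit interval beyond $C_1$, so we can take $\tau=L/\Lambda-O(\log L)$ with $\tau^Ce^{\Lambda\tau}\le\gamma$.
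\end{proof}

\subsection{Data-based design}

We return to the unknown plant \eqref{eq:plant}. Apply $u_k=\kappa(x(t_k))$ with a small period $h\le\min\{1,1/M\}$. Inside $\cR$, Gronwall's inequality gives $|x(t)-x(t_k)|\le Ch(|x(t)|+\delta)$. Then \eqref{eq:cert} yields
\[
\tfrac{d}{dt}\,x^\top Sx\le-\beta\,x^\top Sx+C\delta^2 .
\]
Under \eqref{eq:regime}, $\cR$ is therefore invariant and
\begin{equation}\label{eq:base}
|x(t)|\le c_1\big(e^{-\beta t/2}|x(0)|+\delta\big).
\end{equation}
Both $h$ and $c_1$ depend only on known quantities. To \emph{settle} means to run this periodic controller until the first sampling instant, possibly the initial one, at which $|x|\le2c_1\delta$.

Set $\alpha:=\gamma\delta/L$. The scheme has four steps.
\begin{enumerate}
\item[(S1)] Settle. Then, for each unit coordinate vector $\mathbf e_i\in\R^m$, hold $u=\alpha\mathbf e_i$ for one time unit and settle again. Let $t_*$ be the final time.
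\item[(S2)] Call $(\hat F,\hat B)$ \emph{consistent} if $\|\hat F\|,\|\hat B\|\le M$ and, throughout each experiment $[t',t'+1]$,
\[
\Big|x(t)-x(t')-\int_{t'}^t(\hat Fx+\hat Bu)\Big|\le2\delta .
\]
Call a consistent model, together with $w$, $\rho$ and $\tau\in[2,\gamma]$, \emph{feasible} if the following holds on that model for all disturbances bounded by $L\delta$: (P1)--(P3) is well defined, $|\theta|\le1/2$ and $|(x,u)|\le\alpha$. Select a feasible tuple whose $\tau$ is within one of the supremum.
\item[(S3)] From $t_*$ on, run the selected policy, initialized with $u=0$, on the signal $x-x(t_*)$.
\item[(S4)] Abandon it if there is no feasible tuple, if it fails to return an update with $|\theta|\le1/2$ and $|u|\le\alpha$, or if $|x|$ reaches $2\alpha$. In that case, hold the input for $h$ time units and then use the periodic controller forever.
\end{enumerate}
As in set-membership approaches such as \cite{ho}, the selected model only has to explain the trajectory. It may be wrong in directions that the input cannot excite.

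\begin{theorem}\label{thm:data}
Let Assumption~\ref{ass:cert} and \eqref{eq:regime} hold. For every $x(0)\in\cR$ and every disturbance, the scheme (S1)--(S4) has the following properties.
\begin{enumerate}
\item[(a)] The state stays in $\cR$ and all inter-event times are at least $h$. The bound $|(x,u)|\le\gamma\delta$ holds after a finite time, and at all times if $x(0)=0$.
\item[(b)] If Assumption~\ref{ass:gp} also holds, then for all but finitely many $k$,
\[
t_{k+1}-t_k\ge\frac{\log\gamma}{\Lambda}-O(\log\log\gamma).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with (a). The spacing $h$ holds by construction, and each settling phase ends by \eqref{eq:base}. For $\gamma_0$ large, $\alpha>\max\{1,2c_1\}\delta$. The experiments and the wait in (S4) last at most one time unit and start with $|(x,u)|\le C\alpha$. During (S3), $|x|\le2\alpha$ and $|u|\le\alpha$. Gronwall's inequality and \eqref{eq:base} thus give $|(x,u)|\le C\alpha$ after the first settling phase, with $C$ depending only on known quantities. This is at most $\gamma\delta$ if $\log\gamma_0\ge C$, and (a) follows from \eqref{eq:small}.

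For (b), we may assume that $\gamma$ exceeds a threshold depending on the plant, since otherwise a larger constant makes the claim trivial. By \eqref{eq:small}, after the first settling phase the state solves \eqref{eq:lin} with a disturbance bounded by $2\delta$. So $(F,B)$ is consistent. Apply Proposition~\ref{prop:linear} at level $L\delta$, with $\gamma/L^2$ in place of $\gamma$. It shows that a feasible tuple exists and that the selected period satisfies $\tau\ge L/\Lambda-O(\log L)$. It remains to show that the selected policy is never abandoned.

Let $\Theta:=[\hat F-F\ \ \hat B-B]$, and let $\cC$ be the reachable subspace of $(\cA_0,\cB_0)$. During experiment $i$,
\[
(x,u)(t'+s)=\alpha e^{\cA_0s}\cB_0\mathbf e_i+O(\delta).
\]
Both models are consistent and $\|\Theta\|\le C$, so
\[
\Big|\Theta\int_0^te^{\cA_0s}\cB_0\mathbf e_i\,ds\Big|\le C\delta/\alpha\qquad(0\le t\le1).
\]
These integrals span $\cC$. Hence $\Theta$ has norm at most $C\delta/\alpha$ on $\cC$. The dynamics modulo $\cC$ is Hurwitz by stabilizability, is not affected by updates, and starts at $t_*$ from a point of size $O(\delta)$. So $(x,u)$ stays within $C\delta$ of $\cC$, and $|\Theta(x,u)|\le C\delta$ throughout (S3).

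During (S3), the signal $x-x(t_*)$ starts at zero and solves the selected model with disturbance
\[
d+f(x)-Fx-\Theta(x,u)+\hat Fx(t_*).
\]
Its norm is at most $C\delta\le L\delta$. By feasibility, the policy returns valid updates and $|x|\le\alpha+2c_1\delta<2\alpha$. Thus (S4) is never invoked.
\end{proof}

The scheme is $\gamma$-admissible by (a), so it can be compared with the limits of Section~\ref{sec:limits}.

\begin{corollary}\label{cor:main}
Let Assumptions~\ref{ass:cert}--\ref{ass:gp} and \eqref{eq:regime} hold. Let $\tau^\star$ be the supremum of $\bar\tau$ over all $\gamma$-admissible policies, including model-based ones. Then
\[
\tau^\star=\frac{\log\gamma}{\Lambda}+O(\log\log\gamma)
\]
in each of the following cases:
\begin{enumerate}
\item[(i)] $m=1$, and the unstable eigenvalues are all real, all non-real, or at most four;
\item[(ii)] $p\le m+1$.
\end{enumerate}
In all cases, $\tau^\star\le(2-\frac1{m+1})\log\gamma/\Lambda+O(\log\log\gamma)$.
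\end{corollary}

\begin{proof}
Theorem~\ref{thm:data} bounds $\tau^\star$ from below. The matching upper bound is Theorem~\ref{thm:sharp} in case (i), and Theorem~\ref{thm:count} in case (ii), where $\Lambda=\lambda_1$. For $j\ge1$, $\lambda_{1+jq}$ is at most the mean of $\lambda_{2+(j-1)q},\dots,\lambda_{1+jq}$. Hence
\[
\Lambda\le\lambda_1+(H-\lambda_1)/q\le(2-1/q)\max\{\lambda_1,H/q\},
\]
and Theorem~\ref{thm:count} gives the last claim.
\end{proof}

\subsection{Discussion}

\subsubsection*{Event triggering vs.\ time triggering}

Let $m=1$. Lemma~\ref{lem:inverse} and Proposition~\ref{prop:linear} hold, with the same proofs, when $\theta$ is frozen at $0$ and $q=1$. Each block then has one column, and $\Lambda$ becomes $H$. The resulting model-based policy is periodic after (P1). Designed for $\gamma/2$ at level $2\delta$, it is $\gamma$-admissible for \eqref{eq:plant} by \eqref{eq:small}. With Theorem~\ref{thm:count}, the time-triggered optimum is thus $\log\gamma/H+O(\log\log\gamma)$. In case (i) of Corollary~\ref{cor:main}, event triggering lengthens the intervals by the asymptotic factor $H/\Lambda\in[1,2]$. This factor exceeds one exactly when $p\ge2$.

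\subsubsection*{Noisy data, neglected nonlinearities and state derivatives}

Once the offline data provide Assumption~\ref{ass:cert}, their quality does not affect the leading term in Theorem~\ref{thm:data}. The missing accuracy comes from $m$ step experiments, run inside the target ball and without measuring $\dot x$. Nonlinearities outside the library enter only through \eqref{eq:small}.

\subsubsection*{Limitations}

The square wave persists when $d=0$, so the scheme gives practical stabilization and not convergence to the origin. States and update instants are assumed exact, and the policy runs on the sensor side. The selection in (S2) is not convex, and we make no claim about its computational cost. The error terms are not uniform over plants.

\section{Examples}\label{sec:examples}

The values below are leading terms given by the theorems under Assumption~\ref{ass:cert} and \eqref{eq:regime}. They are not simulation results.

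\subsection{Inverted pendulum}

The pendulum in \cite{chen} is $\ddot y=9.8\sin y-0.01\dot y+u$. It has one unstable eigenvalue, $\lambda_1\approx3.13$, so $\tau^\star\approx0.32\log\gamma$. Scheme (S1)--(S4) attains this without a model. With the model, a periodic policy has the same leading term.

\subsection{Van der Pol oscillator}

For $\ddot y=\mu(1-y^2)\dot y-y+u$ with $0<\mu<2$, we have $\lambda_1=\lambda_2=\mu/2$. The optimum is $2\log\gamma/\mu$ with events and $\log\gamma/\mu$ with a clock. Event triggering halves the number of transmissions.

\subsection{Three real modes}

Take $F=\operatorname{diag}(3,2,1)$ and $B=(1,1,1)^\top$. Theorem~\ref{thm:count} alone would allow $\frac13\log\gamma$. The optimum is $\frac14\log\gamma$, and the time-triggered optimum is $\frac16\log\gamma$. Thus the event rate is not obtained by dividing the entropy $H$ by the information in one update.

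\section{Concluding remarks}

For large $\gamma$ and small $\gamma^2\delta$, we have determined the leading term of the longest inter-event time for single-input plants whose unstable eigenvalues are all real, all non-real, or at most four. It depends on every second unstable exponent, and a data-based scheme attains it.

We have not determined the exact constant for single-input plants with five or more unstable eigenvalues of mixed type, where the use of Rolle's theorem fails, or for general multi-input plants with $p>m+1$. Output feedback also remains open, as do target sets too large for the nonlinearity to be absorbed in the disturbance.

\end{document}
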